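# Escaping Saddle Points Privately with Few Queries: Sample Complexity up to a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples a differentially private algorithm needs to find a point with gradient norm at most $\alpha$ and smallest Hessian eigenvalue at least $-\gamma$. The losses are bounded, Lipschitz and smooth with unit constants, have $\rho$-Lipschitz Hessians, and are accessed through a derivative oracle. For empirical risk and polynomially many queries, we show that the answer is $(\alpha^{-3/2}+\rho\gamma^{-3/2})/\epsilon$, up to logarithms and one factor of the dimension $d$. The lower bound assumes $\delta\le 1/n$, $\gamma\le\sqrt{\rho\alpha}$, and that $d$, $n\epsilon$ and $1/\gamma$ are at least polylogarithmic. It also holds for population risk, and it requires only the final output to be private. The term $\rho\gamma^{-3/2}$ is necessary even when nothing is asked of the gradient. First-order stationarity has no cost in $\rho$, and exhaustive private selection pays only $\log\rho$. In polylogarithmic dimension, private query-efficient saddle point escape therefore needs exponentially more samples than either. The proof hides a fingerprinting score in a bounded landscape that has negative curvature everywhere except at the end of a long computation.

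## 1 Introduction

A small gradient does not distinguish a local minimum from a saddle point. Work on non-convex learning under differential privacy (DP) has therefore moved from first-order stationary points (FOSP) to second-order stationary points (SOSP). Tao et al. (2025), in *Private Stochastic Optimization for Achieving Second-Order Stationary Points*, obtained the error $\alpha=\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{2/5})$ with curvature tolerance $\sqrt{\rho\alpha}$. Liu & Talwar (2025) improved the privacy exponent to $1/2$. This matched the known FOSP rate and suggested that the second-order condition might be free.

Tao et al. contrast two ways of producing an SOSP. One privately selects a point from a list of candidates. The other walks away from saddles using noisy derivatives, and pays for privacy along the whole walk. Only one point is ever released, so it is natural to hope for a third way, in which the walk stays secret and only its endpoint is protected.

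We show that in low dimension a secret walk gains essentially nothing. We also show that the second-order condition appears free because of the convention $\gamma=\sqrt{\rho\alpha}$. Once the two tolerances are separated, curvature has a price of its own.

**Our Contributions.** All results are for the losses of Assumption 1. The lower bounds assume $\delta\le1/n$, polynomially many oracle queries, and that $d$ and $n\epsilon$ are at least polylogarithmic.

**1. A Lower Bound for Curvature Alone.** Every such private algorithm has curvature error $\tilde\Omega(\min\{1,(\rho/n\epsilon)^{2/3}\})$, even if its output may have any gradient. A variant of the construction gives $\alpha=\tilde\Omega((n\epsilon)^{-2/3})$ for the SOSP notion of Tao et al. when $\rho$ is constant (Theorem 1).

**2. A Nearly Matching Algorithm.** A polynomial-time algorithm meets both tolerances for the empirical risk with $\tilde O(d(\alpha^{-3/2}+\rho\gamma^{-3/2})/\epsilon)$ samples (Theorem 2). The population risk needs an additional uniform convergence term.

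**3. An Exponential Separation.** With $d$, $1/\alpha$ and $1/\gamma$ suitable powers of $\log\rho$, private query-efficient algorithms need $\tilde\Theta(\rho)$ samples. Polylogarithmically many suffice if we drop privacy, the query bound, or the curvature condition (Corollary 2).

The bounds leave a gap of a factor $d$, so they determine the exponents only when $d=n^{o(1)}$. The lower bounds are black-box. They do not settle the rate of algorithms with unlimited queries in high dimension.

Related work and all proofs are in the Appendix.

## 2 Preliminaries

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C,c$ and those in $O(\cdot)$ are absolute. Tildes hide polylogarithmic factors.

**Stochastic Optimization.** A loss is a function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$. In the *empirical setting*, the risk $F$ is the average $\hat F$ of $f(\cdot;z)$ over a dataset of $n$ records. In the *population setting*, the records are i.i.d. from $\mathcal D$ and $F=\mathbb E_{z\sim\mathcal D}f(\cdot;z)$. Our lower bounds use $\mathcal Z=[0,1]$.

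**Assumption 1.** Each $f(\cdot;z)$ takes values in $[0,1]$, is 1-Lipschitz and 1-smooth, and has a $\rho$-Lipschitz Hessian, where $\rho\ge1$.

This implies both assumptions of Tao et al. with $G=M=U=1$.

**Definition 1.** A point $x$ is an $(\alpha,\gamma)$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\gamma\mathbf I$. The $\alpha$-SOSP of Tao et al. is the case $\gamma=\sqrt{\rho\alpha}$.

**Differential Privacy.** Throughout, $0<\epsilon\le1$.

**Definition 2** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all datasets $D,D'$ that differ in one record.

**Definition 3.** A *$Q$-query algorithm* receives the dataset and the problem parameters. It adaptively submits at most $Q$ pairs $(x,z)\in\mathbb R^d\times\mathcal Z$, and receives the value and all existing derivatives of $f(\cdot;z)$ at $x$. It is *private* if its output is $(\epsilon,\delta)$-DP for every fixed loss satisfying Assumption 1.

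Oracle answers are exact, queries need not be private, and computation between queries is unrestricted.

## 3 Gaps and Limitations in State-of-the-Art

**Gaps in Lower Bounds.** The lower bound of Arora et al. (2023) has order $\sqrt d/(n\epsilon)$ and comes from convex mean estimation. They also give informal evidence that the exponent $2/3$ is a barrier for methods that privatize each gradient query. Neither argument covers the cost of curvature. Moreover, a composition lower bound for the trajectory says nothing directly about its endpoint, which holds only $\tilde O(d)$ useful bits.

**Limitations of Private Selection.** Selecting from an exponentially large net gives error $\tilde O(d/n\epsilon)$ (Proposition 1). Lowy et al. (2024) use the exponential mechanism as a warm start to improve on private SPIDER. Any lower bound of order $(n\epsilon)^{-2/3}$ in low dimension must therefore use the algorithm's limited access to the loss.

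## 4 A Landscape That Forces a Long Computation

### 4.1 Our Approach: Labels, Registers and Tests

We first build a function that has no approximate local minimum before a computation is finished. The next lemma will turn its slopes into negative curvature.

**Lemma 1** (Lift). There are absolute constants $q$, $b_0\ge4$, $C_0$ and a smooth periodic $\Pi:\mathbb R^q\to[-b_0,b_0]$ with the following property. Let $\Phi\in C^2(\mathbb R^h)$ and $X(u)=(\Pi(u_1),\dots,\Pi(u_h))$. Suppose $\nabla^2(\Phi\circ X)(u)\succeq-\nu\mathbf I$ with $\nu\ge0$. Then, at $X=X(u)$:

- $\langle\nabla\Phi(X),y-X\rangle\ge-C_0h\nu$ for all $y\in[-2,2]^h$;
- $\nabla^2\Phi(X)\succeq-C_0\nu\mathbf I$ if $X\in[-2,2]^h$.

**States.** Let $T=2^J$, $m\ge\max\{J,2\}$ and $h=100m$. Fix a finite set of *states*, each with a time in $\{0,\dots,T\}$. There is one *root* at time 0. A state $v$ at time $t<T$ has children $v^+,v^-$ at time $t+1$. Every state other than the root has a *label* $a_v\in\mathbb R^h$ of norm one. In this section the labels are *separated*, meaning that their pairwise distances exceed 1.

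Fix also a code $(z_{it})\in\{\pm1\}^{N\times T}$. Let $\phi_{t,b}$ be the fraction of rows with $z_{it}=b$.

**Registers.** The variables are $2J+3$ *registers* in $[-b_0,b_0]^h$. The registers $E_+,E_-,B_0$ have level 0, and $A_j,B_j$ have level $j$ for $1\le j\le J$. Put $W=(b_0+1)^2h$ and $\mu=1/(100W)$. For a register $X$ of level $j$, define
$$\operatorname{pull}(X,v)=2^j\|X-a_v\|^2/W\in[0,2^j].$$

**Tests.** Fix a smooth nondecreasing function $\omega$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, is convex on $[0,1/2]$, and has $\omega(1/2)=1/2$. Let $\lambda\ge0$ be a parameter, and set
$$L_j=1+\lambda2^{-j},\qquad \eta_j=\frac{\mu}{2L_j},\qquad \chi(s)=1-\omega(8s-1),$$
$$\zeta_j(s)=\int_0^s\omega(16t-1)\,\omega\!\left(\frac{1/2-t}{\eta_j}\right)dt.$$
Thus $\chi$ falls from 1 to 0 on $[1/8,1/4]$, where $\zeta_j'=1$. The function $\zeta_j$ is constant near 0 and on $[1/2,\infty)$.

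Let $X$ have level $j$, and let $v$ range over the states at time $t$. Write $\chi_v=\chi(\|X-a_v\|)$ and $s=\min_v\|X-a_v\|$. For functions $\Phi\in[0,R]$ and $\Phi_v\in[0,R']$, define
$$\operatorname{Test}_{X,t}\big(\Phi,(\Phi_v)_v\big)=\Big(1-\sum_v\chi_v\Big)(\Phi+R')+\sum_v\chi_v\Phi_v+2^j\zeta_j(s).\tag{1}$$
This function is smooth because the labels are separated, and it lies in $[0,R+R'+2^j]$. We always use the range bounds produced by this rule, so they depend on neither the labels nor the code. Informally, the test runs $\Phi$ until $X$ holds a label of time $t$, and then runs $\Phi_v$. We abbreviate
$$\operatorname{Copy}_{X\to X',t}(\Phi)=\operatorname{Test}_{X,t}\big(\Phi,(\operatorname{pull}(X',v))_v\big).$$

**The recursion.** Let $v$ have time $t$ with $t+2^j\le T$. The function $P_j^v$ advances $2^j$ steps from $v$ and writes the result to $B_j$. The base case is
$$P_0^v=\operatorname{Copy}_{E_+\to B_0,\,t+1}\Big(\operatorname{Copy}_{E_-\to B_0,\,t+1}\Big(\sum_{b=\pm}\phi_{t+1,b}\operatorname{pull}(E_b,v^b)\Big)\Big).$$
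The inner sum has range bound 1. For $j\ge1$ and $t'=t+2^{j-1}$, let
$$P_j^v=\operatorname{Test}_{A_j,t'}\Big(\operatorname{Copy}_{B_{j-1}\to A_j,\,t'}(P_{j-1}^v),\ \big(\operatorname{Copy}_{B_{j-1}\to B_j,\,t+2^j}(P_{j-1}^w)\big)_w\Big).$$
The range bounds satisfy $R_0=5$ and $R_j=2R_{j-1}+4\cdot2^j$, so $R_j=(4j+5)2^j$. Finally, let
$$\Psi=\operatorname{Test}_{B_J,T}\big(P_J^{\rm root},(0)_v\big).$$

The function $\Psi$ is affine in the coefficients $\phi$. Hence
$$\Psi=\Psi_0+\frac1N\sum_{i=1}^N\Gamma_i,\tag{2}$$
where $\Psi_0\ge0$ is obtained by setting $\phi=0$, and $\Gamma_i\in[0,1]$ collects the pulls prescribed by row $i$.

### 4.2 Analysis of the Landscape

**Definition 4.** A point is *admissible* if every register $X$, of level $j$, satisfies:

1. $\langle\nabla_X\Psi,y-X\rangle\ge-\mu2^j$ for all $y\in[-2,2]^h$;
2. $\nabla_X^2\Psi\succeq-2^jL_j\mathbf I$ if $X\in[-2,2]^h$.

**Lemma 2** (No Early Stopping). At every admissible point, $B_J$ is within $1/8$ of the label of a state at time $T$.

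**Lemma 3** (Derivatives). Consider a partial derivative of order $k\le3$ in the register coordinates.

- For $\Gamma_i$, its absolute value is at most $m^{O(1)}$.
- For $\Psi_0$ with $\lambda=0$, it is at most $m^{O(1)}2^j$. Here $j$ is the lowest level differentiated, and $j=J$ if $k=0$.
- For $\Psi_0$ with any $\lambda$, it is at most $m^{O(1)}T$ if $k\le1$, and at most $m^{O(1)}(T+\lambda^{k-1})$ otherwise.

The second bound is the reason for the recursion. A register of level $j$ controls a change in value of only about $2^j$. It can therefore live at a length scale proportional to $2^{j/2}$ while the Hessian stays bounded.

## 5 Lower Bounds for SOSP in DP Stochastic Optimization

Let $n,Q\ge2$, and set
$$m=\lceil C_1\log(nQ)\rceil,\qquad \Lambda=(C_2\log(nQ))^{C_2}.$$
The absolute constant $C_1$ is large, and $C_2$ is chosen last. Assume $d\ge\Lambda$ and $n\epsilon\ge\Lambda$. We treat two tasks.

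- **Task (a):** output $x$ with $\nabla^2F(x)\succeq-\gamma\mathbf I$, where $\gamma=\Lambda^{-1}\min\{1,(\rho/n\epsilon)^{2/3}\}$. Put $\tau=\min\{\rho,n\epsilon\}$.
- **Task (b):** output an $(\alpha,\gamma)$-SOSP, where $\alpha=\Lambda^{-1}(n\epsilon)^{-2/3}$ and $\gamma=\min\{\sqrt{\rho\alpha},\Lambda^{-1}\}$. Put $\tau=1$.

Define
$$r=\lceil1/\epsilon\rceil,\qquad N=\left\lfloor\Big(\frac{\tau^2n}{rm^6}\Big)^{1/3}\right\rfloor\ge1,\qquad \kappa=\frac{Nr}{n}.$$
Let $T=2^J$ be the least power of two that is at least $m^4N^2$. Then
$$\kappa T\le\tau^2,\qquad \frac{(\tau/n\epsilon)^{2/3}}{2m^2}\le\kappa\le\frac2{m^2},\qquad N\le n,\qquad nQT\le2^{m/10}.\tag{3}$$

**The data.** Each of $N$ *users* has an independent uniform name in $[0,1]$. All other records, including 0, are *null*. In the empirical setting, the dataset holds $r$ copies of each name and is filled up with zeros. In the population setting, $\mathcal D$ gives mass $r/n$ to each name and the rest to zero.

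**The code.** Draw $\beta_1,\dots,\beta_T$ independently with density
$$\varpi(\beta)=\frac1{4m}\exp\big(-(|\beta|-m)_+/m\big).$$
Given these, draw independent signs $z_{it}$ with mean $p_t=\tanh\beta_t$.

**The states.** Fix a *target* user $i^*$. Draw $\xi_t$ independently and uniformly from $\{1,\dots,2^m\}$, and put
$$k_t=\lfloor4^m(z_{i^*t}-p_t)\rfloor+\xi_t.$$
The states are the integer pairs $(t,\sigma)$ with $0\le t\le T$ and $|\sigma|\le3t4^m$. The children of $(t,\sigma)$ are $(t+1,\sigma\pm k_{t+1})$. There are at most $8^m$ states. Their labels are independent and uniform in $\{\pm h^{-1/2}\}^h$.

A path $y\in\{\pm1\}^T$ ends at a state $(T,\sigma)$ with
$$|4^{-m}\sigma-Z_{i^*}(y)|\le T2^{-m}\le1,\qquad\text{where } Z_i(y)=\sum_ty_t(z_{it}-p_t).\tag{4}$$
So the final label records the target's fingerprinting score. The perturbations $\xi_t$ keep the algorithm from finding two paths that reach the same state.

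**The loss.** Let $\Xi=m^{C_3}$ for a large constant $C_3$, and let $\theta=\kappa/(\Xi\tau^2)$. Each register coordinate $X_l$ is a function of its own block $u$ of coordinates of $x$. This uses $O(m^2)\le d$ coordinates.

- In Task (a), take $\lambda=0$ and $\Theta=0$. For a register of level $j$, let $X_l=\Pi(\tau2^{-j/2}u)$.
- In Task (b), take $\lambda=\min\{\sqrt{\rho/\kappa},1/\kappa\}$ and $X_l=4\sin u$. Let $\Theta$ be the sum, over all coordinates in use, of
$$\vartheta(u)=\int_{|\cos u|}^1\tanh(t/\eta)\,\omega(2-4t)\,dt,\qquad\eta=\frac1{4(1+\lambda)}.$$

Null records have loss $\theta(\Psi_0+\Theta)$. The name of user $i$ has loss $\theta(\Psi_0+\Theta)+(\theta/\kappa)\Gamma_i$. By (2), the risk is $F=\theta(\Psi+\Theta)$ in both settings. If the labels are not separated, we use the zero loss instead.

**Lemma 4** (Hard Loss). The loss satisfies Assumption 1. If the labels are separated, every solution of the task is admissible.

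**The ideal run.** For $I\subseteq[N]$, replace the records of users outside $I$ by zero. The *real run on $I$* executes the algorithm on this dataset with the loss above.

The *ideal run on $I$* answers the queries by a simulator, which knows only the names and code rows of users in $I$. The simulator keeps a set of *known paths*, initially just the empty path. A nonempty path receives a fresh uniform label when it becomes known. On a query $(x,z)$, the simulator does the following.

1. It calls a known path *active* if the path is empty or its label is within $1/2$ of some register at $x$.
2. If $z$ names a user $i\in I$, it extends each active path of length $t<T$ by $z_{i,t+1}$ and makes the extension known. Otherwise it treats $z$ as null.
3. It answers from the formula for the loss, with paths in place of states and only active paths included in the tests. If two known labels are within distance 1, it answers zero.

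At the end, let $Y$ be the first known path of length $T$ whose label is within $1/2$ of $B_J$ at the output. Let $Y=0$ if there is none. The ideal run depends on neither $i^*$ nor $\xi$.

**Lemma 5** (Simulation). For every $I$ and $i^*$, the two runs can be coupled so that the following hold with probability at least $1-2^{-m/2}$. The labels are separated and the outputs agree. At the output, $B_J$ is within $1/2$ of the label of $(T,\sigma)$ exactly when $Y\ne0$ and $Y$ ends at $(T,\sigma)$.

**Lemma 6** (Tracing). Let $V=T/(24mN)$. If $\mathbb P[Y=0]\le0.3$ in the ideal run on $[N]$, then some user $i$ has $\mathbb P[Z_i(Y)\ge3V]\ge1/(48mN)$ in that run. For every $i$, the ideal run on $[N]\setminus\{i\}$ has $\mathbb P[Z_i(Y)\ge V]\le2^{-m}$.

These lemmas give the main result.

**Theorem 1.** Let $n,Q\ge2$, $\rho\ge1$, $\epsilon\le1$ and $\delta\le1/n$. Let $\Lambda=(C_2\log(nQ))^{C_2}$, and assume $d\ge\Lambda$ and $n\epsilon\ge\Lambda$. Fix a private $Q$-query algorithm, in either the empirical or the population setting. For each statement below, there is an instance satisfying Assumption 1 on which the statement holds with probability greater than $1/4$.

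**(a)** The output $x$ satisfies
$$\lambda_{\min}(\nabla^2F(x))<-\frac1\Lambda\min\Big\{1,\Big(\frac{\rho}{n\epsilon}\Big)^{2/3}\Big\}.$$

**(b)** The output is not an $(\alpha,\min\{\sqrt{\rho\alpha},1/\Lambda\})$-SOSP for $\alpha=\Lambda^{-1}(n\epsilon)^{-2/3}$.

**Remark 1.** In the distributed model of Tao et al., the server's output is DP with respect to the pooled records. Theorem 1 therefore applies to it, with $n$ and $Q$ counted over all clients.

## 6 Upper Bounds and the Role of Private Selection

Algorithm 1 combines tree-based derivative tracking with negative curvature steps of random sign. Random signs make displacement grow like the square root of the number of escape steps, which keeps the Hessian differences insensitive to any one record.

For $\alpha,\gamma\in(0,1]$ and $\delta\in(0,1)$, put
$$S=\Big\lceil100\Big(\frac8{\alpha^2}+\frac{12\rho^2}{\gamma^3}\Big)\Big\rceil,\qquad \ell=\lceil\log_2S\rceil+1,\qquad K(a)=2800\,\ell\Big(\frac a\alpha+\frac{a^2}\gamma\Big),$$
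$$\sigma_g^2=\frac{64K(1)\log(2/\delta)}{n^2\epsilon^2},\qquad \sigma_H^2=\frac{64\,d\,K(\rho)\log(2/\delta)}{n^2\epsilon^2}.$$
For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit removed. Define the *charges* $c_0(a)=4$ and $c_t(a)=\min\{a\|x_t-x_{t^-}\|,2\}^2$.

---

**Algorithm 1:** Private Descent with Random-Sign Escape

Set $x_0=0$. For $t=0,\dots,S-1$:

1. If $\sum_{s\le t}c_s(a)>K(a)$ for $a=1$ or $a=\rho$, return 0.
2. Draw $g_t\sim\mathcal N(0,\sigma_g^2\mathbf I)$. Draw a symmetric matrix $G_t$ with independent $\mathcal N(0,\sigma_H^2)$ entries on and above the diagonal.
3. Compute the following, omitting the terms indexed by $t^-$ when $t=0$:
$$\hat g_t=\hat g_{t^-}+\nabla\hat F(x_t)-\nabla\hat F(x_{t^-})+g_t,$$
$$\hat H_t=\hat H_{t^-}+\nabla^2\hat F(x_t)-\nabla^2\hat F(x_{t^-})+G_t.$$
4. If $\|\hat g_t\|>3\alpha/4$, set $x_{t+1}=x_t-(\alpha/2)\hat g_t/\|\hat g_t\|$.
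5. Otherwise, if $\lambda_{\min}(\hat H_t)<-3\gamma/4$, take a corresponding unit eigenvector $v_t$. Set $x_{t+1}=x_t\pm(\gamma/\rho)v_t$ with a fresh uniform sign.
6. Otherwise return $x_t$.

Return 0 if the loop ends.

---

**Theorem 2.** Under Assumption 1, Algorithm 1 is a private $nS$-query algorithm. It returns an $(\alpha,\gamma)$-SOSP of the empirical risk with probability at least $0.9$, provided that
$$n\epsilon\ge C\,d\,\ell^2\sqrt{\log(2/\delta)}\,\big(\alpha^{-3/2}+\rho\gamma^{-3/2}\big).\tag{5}$$
The same holds for the population risk if, in addition, $n\ge Cd\log(n\rho S)(\alpha^{-2}+\gamma^{-2})$.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\gamma\le\min\{\sqrt{\rho\alpha},1/\Lambda\}$. A private $Q$-query algorithm that finds an $(\alpha,\gamma)$-SOSP with probability at least $3/4$ on every instance must have
$$n\epsilon\ge\tfrac12\Lambda^{-3/2}\big(\alpha^{-3/2}+\rho\gamma^{-3/2}\big).$$
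Hence (5) is optimal for polynomial $Q$, up to $d$ and logarithms.

**Remark 2.** The curvature term dominates exactly when $\gamma<\rho^{2/3}\alpha$. This never happens when $\gamma=\sqrt{\rho\alpha}\le1$, so that convention hides the term.

For comparison, we record the standard guarantee of exhaustive private selection.

**Proposition 1.** Under Assumption 1, there is an $(\epsilon,0)$-DP algorithm making $(2n\rho)^{O(d)}$ queries that finds an empirical $(\alpha,\alpha)$-SOSP with probability at least $0.9$, where $\alpha=O(d\log(2n\rho)/(n\epsilon))$. For the population risk, $\alpha$ increases by $O(\sqrt{d\log(2n\rho)/n})$.

**Corollary 2.** Fix $k\ge4$ and a sufficiently large integer $\rho$. Let $\epsilon=1$, $\delta=1/\rho$, $\Lambda=(C_2\log\rho^{k+1})^{C_2}$, $d=\lceil\Lambda\rceil$ and $\alpha=\gamma=1/\Lambda$. Consider finding a population $(\alpha,\gamma)$-SOSP with probability at least $3/4$ under Assumption 1.

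- A private $\rho^k$-query algorithm needs more than $\rho$ samples, and $\tilde O(\rho)$ samples suffice.
- If privacy, the query bound, or the curvature condition is dropped, then $(\log\rho)^{O(1)}$ samples suffice.

## A Related Work

**Private Stochastic Optimization.** Arora et al. (2023, arXiv:2206.00846) obtain the FOSP rates $\tilde O((\sqrt d/n\epsilon)^{2/3})$ for empirical risk and $\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{1/2})$ for population risk. Lowy, Ullman & Wright (2024, arXiv:2402.11173) improve such rates in low dimension with an exponential-time warm start. Menart & Nikolov (2025, arXiv:2511.13999) prove query lower bounds when the oracle itself is private. Here the oracle is exact.

**Finding Second-Order Stationary Points.** Private algorithms appear in Wang, Chen & Xu (2019), Ganesh et al. (2023, arXiv:2302.09699), Gao & Wright (2023, arXiv:2302.04972), Tao et al. (2025), and Liu & Talwar (2025, arXiv:2410.07502).

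Algorithm 1 is assembled from known ideas. Its two step types follow Gao & Wright. Its estimates use the tree mechanism (Dwork, Naor, Pitassi & Rothblum, 2010; Chan, Shi & Song, 2011), with derivative differences as in Arora et al. and Liu & Talwar. Random signs appear in Allen-Zhu's Natasha 2 (2018) and in SPIDER (Fang et al., 2018). Non-private complexity with two tolerances is studied by Arjevani et al. (2020) and Chen et al. (2026, arXiv:2610.16832).

**Lower Bound Techniques.** Fingerprinting codes are due to Boneh & Shaw (1998) and Tardos (2003), and were used for DP lower bounds by Bun, Ullman & Vadhan (2014). Lemma 6 is a variant of the fingerprinting lemma of Dwork et al. (2015). Giving each user access only to its own symbols is the traitor-tracing idea behind the hardness results of Dwork et al. (2009) and Ullman (2013).

Hidden random directions are standard in oracle lower bounds (Carmon et al., 2020). Our recursion follows Savitch (1970). Parametrizations under which second-order stationarity implies first-order stationarity are studied by Levin, Kileel & Boumal (*The effect of smooth parametrizations on nonconvex optimization landscapes*). Lemma 1 is a quantitative periodic version that uses no gradient condition.

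## B Useful Facts

**Fact 1** (Group Privacy). If $\mathcal A$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in $K$ records, then $\mathbb P[\mathcal A(D)\in\mathcal E]\le e^{\epsilon K}(\mathbb P[\mathcal A(D')\in\mathcal E]+K\delta)$.

**Fact 2** (McSherry & Talwar, 2007). Given $M$ candidates with scores of sensitivity $\Delta$, the exponential mechanism is $(\epsilon,0)$-DP. With probability at least $0.99$, it returns a candidate whose score is within $2\Delta\log(100M)/\epsilon$ of the minimum.

**Fact 3** (Gaussian Norms; Vershynin, *High-Dimensional Probability*). Consider a $d$-dimensional vector, or a symmetric $d\times d$ matrix, whose free entries are independent $\mathcal N(0,\sigma^2)$. Its norm is at most $C\sigma(\sqrt d+s)$ with probability at least $1-4e^{-s^2}$.

**Fact 4** (Uniform Convergence). Under Assumption 1 and for $R\ge1$, with probability at least $0.99$ both $\|\nabla\hat F-\nabla F\|$ and $\|\nabla^2\hat F-\nabla^2F\|$ are at most $C\sqrt{d\log(2n\rho R)/n}$ on the ball of radius $R$.

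*Proof.* Take a $1/(n\rho)$-net of the ball and a $1/4$-net of the unit sphere. Apply Hoeffding's inequality to the first and second directional derivatives at each pair of net points. A union bound and the Lipschitz conditions give the claim. $\square$

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Let $p(a,b,c)=\cos(a-b)+\cos(b-c)+\cos(c-a)$. Then $|p|\le3$ and $\operatorname{tr}\nabla^2p=-2p$. The off-diagonal entries of $\nabla^2p$ are the three cosines. They cannot all vanish, since three odd multiples of $\pi/2$ cannot sum to zero.

So $\nabla^2p$ has a negative eigenvalue wherever $p\ge0$, and a positive one wherever $p\le0$. By periodicity and compactness, there is $c_0>0$ such that
$$p\ge-c_0\Rightarrow\lambda_{\min}(\nabla^2p)\le-c_0,\qquad p\le c_0\Rightarrow\lambda_{\max}(\nabla^2p)\ge c_0.$$

Let $\bar p$ be the sum of $k>1+4/c_0$ copies of $p$ on disjoint variables. If $\bar p\ge-1$, at least two summands are at least $-c_0$. Then $\nabla^2\bar p\preceq-c_0\mathbf I$ on a two-dimensional subspace, which contains a unit vector orthogonal to $\nabla\bar p$. The symmetric statement holds if $\bar p\le1$.

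The critical values of $\bar p$ form a compact set, which is null by Sard's theorem. So $(-1,1)$ contains a nondegenerate closed interval of regular values. Let $\Pi$ be the increasing affine function of $\bar p$ that maps this interval onto $[-2,2]$. For an absolute constant $c>0$:

- if $\Pi\ge-2$, some unit $v\perp\nabla\Pi$ has $v^\top\nabla^2\Pi\,v\le-c$;
- if $\Pi\le2$, some unit $v\perp\nabla\Pi$ has $v^\top\nabla^2\Pi\,v\ge c$;
- if $|\Pi|\le2$, then $\|\nabla\Pi\|\ge c$.

Along such a $v$ in block $l$, the second derivative of $\Phi\circ X$ is $\partial_l\Phi\cdot v^\top\nabla^2\Pi\,v$, and this is at least $-\nu$. Therefore
$$X_l\ge-2\Rightarrow\partial_l\Phi\le\nu/c,\qquad X_l\le2\Rightarrow\partial_l\Phi\ge-\nu/c.\tag{6}$$
For $|y_l|\le2$, it follows that $\partial_l\Phi\cdot(y_l-X_l)\ge-(b_0+2)\nu/c$. Summing over $l$ proves the first claim.

Now let $X\in[-2,2]^h$, and let $e$ be a unit vector. Consider the direction with blocks $v_l=e_l\nabla\Pi(u_l)/\|\nabla\Pi(u_l)\|^2$, which has norm at most $1/c$. Along it, the second derivative is
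$$e^\top\nabla^2\Phi\,e+\sum_l\partial_l\Phi\cdot v_l^\top\nabla^2\Pi(u_l)\,v_l\ge-\nu/c^2.$$
By (6), the sum is $O(\nu)$. This proves the second claim. $\square$

### C.2 Proof of Lemma 2

Expand the definition of $\Psi$ as a tree. Its internal nodes are tests. Its leaves are single pulls, the two-term sums in $P_0^v$, and the zero functions under the top test. The recursion has three properties.

- **(T1)** No register is tested twice along a branch.
- **(T2)** Every $\operatorname{pull}(X,v)$ lies in the first argument of a test of $X$ whose time is the time of $v$.
- **(T3)** In a test of $X$, the functions $\Phi_v$ do not depend on $X$. The function $\Phi$ depends on $X$ only through pulls, with nonnegative weights that do not depend on $X$ and sum to at most one.

Fix an admissible point and descend the tree. We maintain the following invariant near the point: $\Psi$ equals the function at the current node, plus a constant, plus the terms $2^j\zeta_j(s)$ of the tests already visited.

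Suppose the current node is a test (1) of a register $X$ of level $j$. By (T1), the earlier terms do not involve $X$. We claim that one of two cases holds:
$$\textit{pass: } s<1/8,\qquad\qquad \textit{fail: } s>1/4\ \text{ and }\ \zeta_j'(s)\le\mu.$$

This is clear if $s<1/8$ or $s\ge1/2$. Otherwise let $a_v$ be the nearest label of the tested time. Then $\|X\|\le3/2$. The derivative of $\Psi$ in the direction away from $a_v$ is
$$\chi'(s)(\Phi_v-\Phi-R')+(1-\chi(s))\,\partial_s\Phi+2^j\zeta_j'(s).$$
The first term is nonnegative, since both factors are nonpositive. By (T3), $|\partial_s\Phi|\le5\cdot2^j/W\le2^j/4$.

If $\zeta_j'(s)\ge1/2$, then $\langle\nabla_X\Psi,a_v-X\rangle\le-2^j/32$, which violates admissibility. So $\zeta_j'(s)<1/2$, and this forces $s>1/4$.

Now $\chi_v$ vanishes near the point. Convexity of $\omega$ gives $\omega'\ge\omega$ on $[0,1/2]$, so $\zeta_j''(s)\le-\zeta_j'(s)/\eta_j$. The second derivative in the same direction is thus at most
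$$2^j\big(2/W-2L_j\zeta_j'(s)/\mu\big).$$
If $\zeta_j'(s)>\mu$, this is below $-2^jL_j$, again violating admissibility. The claim follows.

After a pass, move to $\Phi_v$ for the nearest label $a_v$. After a fail, move to $\Phi$. The gates are locally constant in both cases, so the invariant persists.

Suppose the top test fails. Then the descent ends at a leaf containing some $\operatorname{pull}(X,v)$ with coefficient at least $1/2$. By (T2), the branch contains a failed test of $X$ at the time of $v$. Hence $\Delta=\|X-a_v\|>1/4$. The only other term depending on $X$ comes from that test, and its gradient has norm at most $2^j\mu$. Therefore
$$\langle\nabla_X\Psi,a_v-X\rangle\le2^j\Big(-\frac{\Delta^2}W+\mu\Delta\Big)\le-\frac{2^j}{32W}<-\mu2^j.$$
This contradicts admissibility, so the top test passes. $\square$

### C.3 Proof of Lemma 3

Write $\Psi=\sum_\nu\pi_\nu\psi_\nu$, summed over the nodes of the tree. Here $\pi_\nu$ is the product of the gates $\chi_v$ or $1-\sum_v\chi_v$ on the branch leading to $\nu$. The local term $\psi_\nu$ is the leaf function at a leaf, and is $(1-\sum_v\chi_v)R'+2^j\zeta_j(s)$ at a test. The functions $\Psi_0$ and $\Gamma_i$ have expansions with the same gates.

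At each test, the outgoing gates are nonnegative and sum to one. At most two are nonzero near any point, and their derivatives through order three are $O(1)$. By (T1), a partial derivative $\partial$ of order at most three affects at most three tests on any branch. Summing down the tree gives $\sum_\nu|\partial\pi_\nu|=O(1)$ over the nodes of any one depth. There are $O(m)$ depths. By the product rule, it suffices to bound the local terms and their derivatives.

At a test of level $j$ we have $R'=O(m2^j)$. The $k$-th derivatives of $2^j\zeta_j(s)$ are $O(2^j(L_j/\mu)^{k-1})$ for $1\le k\le3$. A pull of level $j$ and its derivatives are $O(2^j)$.

The local terms of $\Gamma_i$ are pulls of level 0, which gives the first bound.

By (T2), a summand depends on a register $X$ of level $j$ only if its node is a test of $X$ or lies below one. All such tests have level at most $j$, and all such pulls have level at most $j+1$. This gives the second bound.

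The third bound follows from $2^jL_j\le T+\lambda$ and $2^jL_j^2\le2T+2\lambda^2$. $\square$

## D Omitted Proofs in Section 5

### D.1 Proof of Lemma 4

Only $O(m^2)$ coordinates are used, so passing from partial derivatives to operator norms costs a factor $m^{O(1)}$. We choose $\Xi$ to absorb all factors $m^{O(1)}$ in the regularity bounds. All losses are nonnegative.

**Task (a).** Each differentiation at level $j$ contributes a factor $O(\tau2^{-j/2})$. By Lemma 3, the derivatives of $\Psi_0$ in $x$ of orders $0,1,2,3$ are at most $m^{O(1)}$ times
$$T,\qquad\tau\sqrt T,\qquad\tau^2,\qquad\tau^3.$$
After multiplication by $\kappa/\tau^2$, these are at most $1,1,1,\rho$ by (3). The $k$-th derivatives of $(\theta/\kappa)\Gamma_i$ are at most $m^{O(1)}\tau^{k-2}/\Xi$. So Assumption 1 holds.

Suppose $\nabla^2F(x)\succeq-\gamma\mathbf I$. Fix all registers but one, of level $j$. In the rescaled variables $\tau2^{-j/2}u$, the Hessian of $\Psi$ is at least $-\nu\mathbf I$, where
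$$\nu=\frac{2^j\gamma}{\theta\tau^2}=\frac{2^j\,\Xi\gamma}{\kappa}\le\frac{2m^2\,\Xi}{\Lambda}\,2^j.$$
For large $C_2$ we have $C_0h\nu\le\mu2^j$. Lemma 1 then gives admissibility.

**Task (b).** The $k$-th derivative of $\vartheta$ is $O((1+\lambda)^{k-1})$ for $1\le k\le3$. Also $\kappa T\le1$, $\kappa\lambda\le1$ and $\kappa\lambda^2\le\rho$. Lemma 3 therefore gives Assumption 1.

Let $x$ solve the task. For large $C_2$, (3) gives
$$\alpha/\theta\le\mu/(6h),\qquad\gamma/\theta\le\lambda.$$

We first rule out any coordinate with $|\cos u|\le1/4$. Its register is then farther than $1/2$ from every label. So $\Psi$ depends on $u$ only through a nonnegative combination of functions $(4\sin u-a)^2$ with $|a|\le1$. Each of these is concave in this region, and its derivative has the sign of $\sin u\cos u$. The derivative $\vartheta'(u)=\tanh(\cos u/\eta)\sin u$ has the same sign. There are two cases.

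- If $|\cos u|\ge\eta$, then $|\vartheta'(u)|>0.7>\alpha/\theta$.
- If $|\cos u|<\eta$, then $\vartheta''(u)\le-\frac{15}{16}\operatorname{sech}^2(1)/\eta+\eta\le-\frac1{4\eta}<-\gamma/\theta$.

Both contradict the SOSP conditions.

Hence $|dX_l/du|\ge1$ in every coordinate. As a function of $X_l$, the term $\vartheta$ vanishes near $[-2,2]$ and is nondecreasing in $|X_l|$. The gradient condition thus gives (6) for $\Psi$, with $\alpha/\theta$ in place of $\nu/c$. Since $|y_l-X_l|\le6$, the first admissibility condition follows.

If $X\in[-2,2]^h$, then $|d^2X_l/du^2|\le2$ and $|\partial_l\Psi|\le\alpha/\theta$. The chain rule gives
$$\nabla_X^2\Psi\succeq-\frac{\gamma+2\alpha}{\theta}\mathbf I\succeq-(1+\lambda)\mathbf I\succeq-2^jL_j\mathbf I.$$
This is the second condition. $\square$

### D.2 Proof of Lemma 5

Draw the real instance. When a path becomes known, give it the label of its state, unless that label has already been read. In that case, give it a fresh label and declare a *collision*.

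The simulator sees independent uniform labels whatever the value of $\xi$. It therefore performs the ideal run, and its view is independent of $\xi$. Labels not yet read remain uniform given that view.

By Hoeffding's inequality, a uniform label lies within distance 1 of a fixed point of $\{\pm h^{-1/2}\}^h$ with probability at most $e^{-h/8}$. By the triangle inequality, the same bound holds for any fixed ball of radius $1/2$. We exclude four events.

1. *The labels are not separated.* This has probability at most $64^me^{-h/8}$.
2. *A collision occurs.* There are at most $4mQ$ known paths. Two distinct paths of equal length differ at some time $t$, and at most one value of $\xi_t$ makes their states equal. The probability is at most $(4mQ)^22^{-m}$.
3. *A register of a query or of the output is within $1/2$ of a label unread at that moment.* The probability is at most $(Q+1)(2J+3)8^me^{-h/8}$.
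4. *A query uses the name of a user outside $I$.* This has probability zero.

By (3) and $h=100m$, these probabilities sum to at most $2^{-m/2}$.

Outside these events, the labels within $1/2$ of a register of a query are exactly those of its nonempty active paths. Other labels have no effect on any test near the query. The remaining terms of the loss involve only active labels and, for user $i$, the children selected by row $i$. The simulator has read all of these.

The simulated and real losses therefore agree near every query. By induction the runs coincide. The statement about $B_J$ follows from separation and the exclusion of event 3. $\square$

### D.3 Proof of Lemma 6

In the ideal run on $[N]$, the path $Y$ depends on $\beta$ only through the code. Let $g(\beta)=\mathbb E[Y_t\mid\beta_t=\beta]$. Since $\mathbb P[z_{it}=b\mid\beta_t]=e^{b\beta_t}/(2\cosh\beta_t)$,
$$g'(\beta)=\mathbb E\Big[Y_t\sum_i(z_{it}-p_t)\,\Big|\,\beta_t=\beta\Big].$$
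Integration by parts against $\varpi$ gives
$$\mathbb E\Big[Y_t\sum_i(z_{it}-p_t)\Big]=\frac1m\,\mathbb E\big[Y_t\operatorname{sign}(\beta_t)\mathbf 1\{|\beta_t|>m\}\big].$$

The event $|\beta_t|>m$ has probability $1/2$. Given it, all users have the symbol $\operatorname{sign}(\beta_t)$, except with probability at most $Ne^{-2m}$. If $Y\ne0$, then $Y_t$ is some user's symbol, because known paths grow only by such symbols. So the right side is at least
$$\frac1m\Big(\frac12-0.3-2Ne^{-2m}\Big)\ge\frac1{6m}.$$
Summing over $t$ shows that some $i$ has $\mathbb EZ_i(Y)\ge T/(6mN)=4V$. Since $Z_i\le2T$, we get $\mathbb P[Z_i(Y)\ge3V]\ge V/(2T)=1/(48mN)$.

In the ideal run on $[N]\setminus\{i\}$, the path $Y$ is independent of row $i$ given $\beta$. Hoeffding's inequality gives
$$\mathbb P[Z_i(Y)\ge V]\le e^{-V^2/(2T)}\le e^{-m^2/1152}\le2^{-m}.\qquad\square$$

### D.4 Proof of Theorem 1

Fix either task. Suppose the algorithm solves it with probability at least $3/4$ on every instance. Apply Lemmas 2, 4 and 5 with any target. They give $\mathbb P[Y=0]\le1/4+2^{-m/2}\le0.3$ in the ideal run on $[N]$.

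That run does not depend on the target. We may therefore choose $i^*$ to be the user supplied by Lemma 6.

For each instance, let $\mathcal E$ be the set of outputs at which $B_J$ is within $1/2$ of the label of some $(T,\sigma)$ with $4^{-m}\sigma\ge2V$. Let $D$ be the dataset. Let $D'$ be $D$ with the $K$ records of user $i^*$ replaced by zero. Since $V\ge1$, equation (4) and Lemmas 5 and 6 give
$$\mathbb P[\mathcal A(D)\in\mathcal E]\ge\frac1{48mN}-2^{-m/2},\qquad\mathbb P[\mathcal A(D')\in\mathcal E]\le2^{1-m/2}.$$
These probabilities include the choice of the instance.

We have $K=r$ in the empirical setting, and $K\sim\operatorname{Bin}(n,r/n)$ in the population setting. Since $r\epsilon\le2$, both cases satisfy
$$\mathbb Ee^{2\epsilon K}\le\exp\big(r(e^{2\epsilon}-1)\big)\le e^{14},\qquad\mathbb EK^2\le2r^2.$$
Apply Fact 1 to each fixed instance and dataset, and average using Cauchy–Schwarz. Because $r\delta\le\kappa/N\le2/(m^2N)$, we obtain
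$$\frac1{48mN}-2^{-m/2}\le e^7\Big(2^{1/2-m/4}+\frac4{m^2N}\Big).$$
As $N\le2^{m/10}$, this is false when $C_1$ is large. $\square$

## E Omitted Proofs in Section 6

### E.1 Proof of Theorem 2

**Privacy.** Given the earlier estimates and signs, the points $x_t,x_{t^-}$ and the charges are fixed. The gradient increment has sensitivity at most $2\sqrt{c_t(1)}/n$. The Hessian increment has Frobenius sensitivity at most $2\sqrt{d\,c_t(\rho)}/n$.

For adjacent datasets, the privacy loss of the transcript is thus $\sum_t(e_tZ_t+e_t^2/2)$. Here each $e_t$ is determined by the past, and each $Z_t$ is conditionally standard normal. Step 1 ensures
$$\sum_te_t^2\le\frac{4K(1)}{n^2\sigma_g^2}+\frac{4dK(\rho)}{n^2\sigma_H^2}=\frac{\epsilon^2}{8\log(2/\delta)}=:v.$$
The exponential supermartingale bound shows that the loss exceeds $\epsilon$ with probability at most $\exp(-(\epsilon-v/2)^2/(2v))\le\delta$. This proves privacy.

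**Accuracy of the estimates.** Each estimate contains at most $\ell$ noise terms. By Fact 3, with probability at least $0.99$, all gradient errors are at most $C\sigma_g\sqrt d\,\ell^{3/2}$ and all Hessian errors are at most $C\sigma_H\sqrt d\,\ell^{3/2}$. These are at most $\alpha/8$ and $\gamma/8$ when
$$n\epsilon\ge C\ell^2\sqrt{\log(2/\delta)}\left(\frac{\sqrt d}\alpha\sqrt{\frac1\alpha+\frac1\gamma}+\frac d\gamma\sqrt{\frac\rho\alpha+\frac{\rho^2}\gamma}\right).$$
By Young's inequality and $\rho\ge1$, the bracket is at most $4d(\alpha^{-3/2}+\rho\gamma^{-3/2})$. So (5) suffices.

All iterates lie in the ball of radius $S$. In the population setting, Fact 4 adds errors of at most $\alpha/8$ and $\gamma/8$. Call an estimate *accurate* if its error relative to $F$ is at most $\alpha/4$ or $\gamma/4$, respectively. In either setting, all estimates are accurate with probability at least $0.98$.

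**Progress.** For the analysis, freeze the iterates at termination or at the first inaccurate estimate. Before that time, a gradient step decreases $F$ by at least $\alpha^2/4-\alpha^2/8=\alpha^2/8$. In an escape step the linear term has mean zero, so the expected decrease is at least
$$\frac\gamma4\Big(\frac\gamma\rho\Big)^2-\frac\rho6\Big(\frac\gamma\rho\Big)^3=\frac{\gamma^3}{12\rho^2}.$$
Let $N_1,N_2$ count the two kinds of step. Since $0\le F\le1$,
$$\mathbb EN_1\le8/\alpha^2,\qquad\mathbb EN_2\le12\rho^2/\gamma^3.$$
The frozen process therefore makes $S$ steps with probability at most $0.01$.

**Charges.** Write $x_t-x_{t^-}=U_t+M_t$, where $U_t$ sums the gradient steps and $M_t$ sums the escape steps. Then
$$c_t(a)\le4a\|U_t\|+2a^2\|M_t\|^2.$$
Each step belongs to at most $\ell$ of the intervals $(t^-,t]$, and the escape steps are martingale differences. Hence, for $a\ge1$,
$$\mathbb E\sum_tc_t(a)\le4+\ell\Big(2a\alpha\,\mathbb EN_1+\frac{2a^2\gamma^2}{\rho^2}\,\mathbb EN_2\Big)\le\frac{K(a)}{100}.$$
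Each of the two budgets is exceeded with probability at most $0.01$.

With probability at least $0.95$, the algorithm thus returns at Step 6 with accurate estimates. Its output is then an $(\alpha,\gamma)$-SOSP. It makes $n$ queries per iteration. $\square$

### E.2 Proof of Proposition 1

Let $x^*$ minimize $\hat F(x)+\|x\|^2/(2n^2)$. Then $\|x^*\|\le\sqrt2\,n$, $\|\nabla\hat F(x^*)\|\le\sqrt2/n$ and $\nabla^2\hat F(x^*)\succeq-n^{-2}\mathbf I$.

Take a $1/(n\rho)$-net of the ball of radius $2n$. It has $(2n\rho)^{O(d)}$ points. Give each point the score $\max\{\|\nabla\hat F\|,-\lambda_{\min}(\nabla^2\hat F)\}$. This score has sensitivity $2/n$, and its minimum over the net is at most $3/n$. Fact 2 proves the empirical claim, and Fact 4 extends it to the population risk. $\square$

### E.3 Proofs of Corollaries 1 and 2

For Corollary 1, Theorem 1(b) forces $\alpha>\Lambda^{-1}(n\epsilon)^{-2/3}$. Since $\gamma\le1/\Lambda$, Theorem 1(a) forces $\gamma>\Lambda^{-1}(\rho/n\epsilon)^{2/3}$. Solve both inequalities for $n\epsilon$ and average them.

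For Corollary 2, an algorithm using at most $\rho$ samples can be run on exactly $\rho$ samples by ignoring the rest. Theorem 1(a), with $n=\rho$ and $Q=\rho^k$, rules it out. Theorem 2 gives an algorithm with $\tilde O(\rho)$ samples and $\tilde O(\rho^3)\le\rho^k$ queries.

It remains to drop each requirement in turn.

- *Without privacy,* run Algorithm 1 with no noise. Only the uniform convergence condition of Theorem 2 remains.
- *Without the query bound,* use Proposition 1.
- *Without the curvature condition,* delete Step 5, the Hessian estimates and their budget from Algorithm 1. The proof of Theorem 2 then needs only its gradient and uniform convergence conditions.

In each case, $(\log\rho)^{O(1)}$ samples suffice. $\square$
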